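# The Worst-Case Rate of Minimum Mean Cycle Cancelling for Nonlinear Multicommodity Flow Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theorem of Ouorou and Mahey states that the limit points of their cycle cancelling method are optimal when commodities are examined cyclically. They asked whether the method is polynomial. For separable, convex, continuously differentiable costs with a compact initial level set, we prove that the error after $s$ sweeps through the commodities is $O(\omega(1/s))$, where $\omega$ is a concave modulus of continuity of the marginal costs. This holds for every order that visits each commodity infinitely often, and it is best possible in the worst case.

For strongly convex costs with Lipschitz derivatives, cyclic order and at most two origins, the number of steps needed to reach error $\varepsilon$ is polynomial in the problem dimensions, the condition number and $\log(1/\varepsilon)$. With three origins this fails. There are instances with $O(\log^2(1/\varepsilon))$ identical arcs on which, from a suitable initial flow, $\Omega(\varepsilon^{-1}/\log^4(1/\varepsilon))$ steps are needed.

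**Key words:** Network programming, multicommodity flows, cycle cancelling, rate of convergence, lower bounds.

## 1 Introduction

Message routing and traffic assignment lead to multicommodity flow problems in which the cost of an arc is a convex function of its total flow. Their size favours methods that change one commodity at a time. The cancelling cycles method (CCM) of Ouorou and Mahey [14] is of this kind: each step moves one commodity around a cycle of minimum mean marginal cost. For a single commodity this rule is polynomial, as shown by Goldberg and Tarjan [5] for linear costs and by Karzanov and McCormick [9] for separable convex costs. For several commodities, Theorem 2 of [14] states that every limit point is optimal if the commodities are examined cyclically. It gives no rate, and the existence of a polynomial bound is left open there. We know of no later bound for the method.

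The general theory of block descent provides sublinear rates [3] and, under an error bound, linear rates [13]. These results require steps comparable to a block gradient step or a block minimization. A step of CCM can be arbitrarily short far from the optimum, since a nearly empty arc may stop it. Arbitrary orders have been studied for dual relaxation by Kiwiel [11], and for projections onto subspaces and polyhedral cones in [6, 2]. Polynomial algorithms of other types exist, including a recent strongly polynomial one for quadratic costs [4], but they do not bound CCM.

We determine the worst-case rate of CCM and answer the question of [14] in the negative. Suppose that the costs are convex and continuously differentiable and that the initial level set is compact, as it is for the barrier costs of [14]. We bound the error by the modulus of continuity of the marginal costs, for any order that visits every commodity infinitely often. For cyclic order and Lipschitz marginal costs, this gives $O(1/\varepsilon)$ steps with explicit polynomial constants. If the costs are also strongly convex and there are at most two origins, $1/\varepsilon$ can be replaced by the condition number times $\log(1/\varepsilon)$. Examples show that neither the condition number nor the restriction to two origins can be removed.

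Section 2 states the problem, and section 3 gives a quantitative optimality criterion. The main theorem is proved in section 4. Section 5 treats two origins, and section 6 contains the lower bounds.

## 2 The Nonlinear Multicommodity Flow Problem

Let $G$ be a directed graph with $m\ge2$ nodes and $n$ arcs, parallel arcs being allowed. For $k=1,\dots,K$, let $\Omega_k$ be the set of nonnegative flows of value $r_k$ from an origin $s_k$ to a destination $t_k$. We write $x=(x_1,\dots,x_K)$ and $\xi=\sum_kx_k$. The problem is

$$(P)\qquad \min\ f(x)=\sum_{j=1}^n f_j(\xi_j)\quad\text{s.t.}\quad x_k\in\Omega_k\ \ \forall k,\qquad \xi_j<c_j\ \ \forall j .$$

Each $f_j$ is convex and continuously differentiable on $[0,c_j)$. We fix a feasible $x^0$ and assume throughout that

$$\mathcal X_0=\{x\text{ feasible}: f(x)\le f(x^0)\}$$

is compact. This holds when the capacities are finite and $f_j\to+\infty$ at $c_j$, as for the delay function

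$$f_j(\xi_j)=\frac{\xi_j}{c_j-\xi_j}.\tag{1}$$

Let $u_j$ be the maximum of $\xi_j$ on $\mathcal X_0$, and let $U=\sum_ju_j$, which we may suppose positive. Two points of $\mathcal X_0$ are at $\ell_1$ distance at most $2U$. By uniform continuity there is a continuous, concave, strictly increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and

$$|f_j'(a)-f_j'(b)|\le\omega(|a-b|)\qquad\text{for all } j \text{ and } a,b\in[0,u_j].$$

We call any such function a *modulus*. We denote by $g(x)=(f_j'(\xi_j))_j$ the vector of marginal costs and by $\Delta(x)=f(x)-\min(P)$ the error.

The *cycle vector* $\Gamma(\gamma)$ of a cycle $\gamma$ equals $1$ on forward arcs, $-1$ on backward arcs and $0$ elsewhere. It has $|\gamma|\le m$ nonzero entries. Every circulation $y$ has a *conformal decomposition*: it is a positive combination of cycle vectors whose nonzero entries agree in sign with $y$ [1]. By discarding the cycles that meet a given arc set $F$, we obtain a circulation $y'$ with

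$$\operatorname{supp}y'\subseteq\operatorname{supp}y\setminus F,\qquad \|y-y'\|_\infty\le\sum_{j\in F}|y_j|.\tag{2}$$

## 3 Approximate Optimality Criterion

Given $x_k\in\Omega_k$ and $g\in\mathbb R^n$, the *auxiliary graph* contains every arc $j$, with cost $g_j$. It also contains the reverse of every arc with $x_{kj}>0$, with cost $-g_j$. Its directed cycles are called *$k$-feasible*.

Let $\lambda(x_k,g)$ be the least $a\ge0$ such that all these cycles have mean cost at least $-a$. Equivalently, it is the least $a\ge 0$ for which some node potentials make every reduced cost in the auxiliary graph at least $-a$ [5]. The definition gives

$$|\lambda(x_k,g)-\lambda(x_k,g')|\le\|g-g'\|_\infty.\tag{3}$$

The *$k$-absolute mean* of [14] is $\lambda_k(x)=\lambda(x_k,g(x))$. We put $\Lambda(x)=\max_k\lambda_k(x)$.

**Proposition 1** *For $x\in\mathcal X_0$ and any optimal $x^*$,*

$$\Delta(x)\le\Lambda(x)\|x-x^*\|_1\le2U\Lambda(x).$$

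**Proof.** Take a conformal decomposition $x_k^*-x_k=\sum_\gamma\alpha_\gamma\Gamma(\gamma)$. Its cycles are $k$-feasible at $x$, and $\sum_\gamma\alpha_\gamma|\gamma|=\|x_k^*-x_k\|_1$. Hence $\langle g(x),x_k-x_k^*\rangle\le\Lambda(x)\|x_k-x_k^*\|_1$. Sum over $k$ and use convexity. □

## 4 Rate of the Cancelling Cycles Method

Write $g^t=g(x^t)$. Step $t$ of the method is as follows.

**Cancelling Cycles Method (CCM)**

1. Choose a commodity $k$ and compute $\lambda=\lambda_k(x^t)$. If $\lambda=0$, set $x^{t+1}=x^t$.
2. Otherwise find a $k$-feasible cycle $\gamma$ of mean cost $-\lambda$.
3. Push commodity $k$ around $\gamma$ until its flow vanishes on a backward arc, or the marginal cost of an arc of $\gamma$ has changed by $\lambda$. The result is $x^{t+1}$.

The limit on marginal costs applies to both forward and backward arcs, as in inequalities (14) and (15) of [14]. The cost of $\gamma$ therefore stays nonpositive during the push, and the flow stays in $\mathcal X_0$. We use only two properties of the step length:

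- **(S1)** $\langle g^{t+1},\Gamma(\gamma)\rangle\le0$.
- **(S2)** Either commodity $k$ vanishes on a backward arc, or $\|g^{t+1}-g^t\|_\infty\ge\lambda$.

Both also hold for exact line search along $\gamma$.

We assume that each commodity is chosen infinitely often. The steps are divided into consecutive *sweeps*, each ending as soon as all commodities have been chosen in it. A *phase* consists of $n+1$ sweeps. For cyclic order it has $K(n+1)$ steps, but in general its length is unbounded.

For $i=0,1,\dots$, let $\Delta_i$ and $\Lambda_i$ be the values of $\Delta$ and $\Lambda$ at the start of phase $i$, and let $D_i=\Delta_i-\Delta_{i+1}$. Let $\delta_i$ be the maximum of $\|g^t-\bar g\|_\infty$ over the iterates of the phase, the last one included, where $\bar g$ is the marginal cost vector at its start.

The difficulty noted in [14] is that a step for one commodity can increase the absolute means of the others. We first show that the argument of Goldberg and Tarjan survives this interaction, up to an error proportional to $\delta_i$.

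**Proposition 2** $\ \Lambda_{i+1}\le(1-1/m)\Lambda_i+3m\delta_i$.

**Proof.** Fix $k$, and put $\delta=\delta_i$, $a=(1-1/m)\Lambda_i$ and $\nu_t=\lambda(x_k^t,\bar g)$. All mean costs and reduced costs in this proof refer to $\bar g$. By (3), a cycle $\gamma$ cancelled for commodity $k$ at step $t$ has mean cost at most

$$-\lambda_k(x^t)+\delta\le-\nu_t+2\delta.\tag{4}$$

Choose potentials with all reduced costs at least $-\nu_t$. By (4), each arc of $\gamma$ has reduced cost at most $|\gamma|(2\delta-\nu_t)+(|\gamma|-1)\nu_t\le2m\delta$. The only arcs that the step adds to the auxiliary graph are reverses of arcs of $\gamma$. Hence

$$\nu_{t+1}\le\max(\nu_t,2m\delta).\tag{5}$$

Steps that do not change $x_k$ leave $\nu_t$ unchanged.

We claim that $\nu_t\le a+3\delta$ at some time in the phase. Suppose not. Whenever $k$ is chosen, we then have $\lambda_k(x^t)>2\delta\ge\|g^{t+1}-g^t\|_\infty$. By (S2), the step deletes a reverse arc from the auxiliary graph. By (4), its cycle has mean cost less than $-a$.

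Fix potentials for which all reduced costs are at least $-\Lambda_i$ at the start of the phase. While this bound holds, every arc of a cycle cancelled for $k$ has reduced cost less than

$$-|\gamma|a+(|\gamma|-1)\Lambda_i=(|\gamma|/m-1)\Lambda_i\le0 .$$

The step thus creates only arcs of positive reduced cost, so the bound persists. It also deletes a reverse arc of negative reduced cost. This can happen at most $n$ times, whereas $k$ is chosen at least $n+1$ times. The claim follows.

By (5), the final value of $\nu_t$ is at most $\max(a+3\delta,2m\delta)\le a+2m\delta$. One more application of (3) completes the proof. □

We next show that marginal costs cannot move far unless the objective decreases. The inequality we need is

$$\delta_i\le C\,\omega(\ell)+D_i/\ell\qquad\text{for all }\ell>0.\tag{6}$$

**Proposition 3** *Inequality (6) holds if the phase has at most $C$ steps.*

**Proof.** Consider a step of length $\alpha$ along $v=\Gamma(\gamma)$, and let $g(\tau)$ be the marginal cost vector after pushing $\tau$ units. Let $d=\|g(\alpha)-g(0)\|_\infty$ be attained on arc $j$. By (S1) and the monotonicity of the marginal costs, for $0\le\tau\le\alpha$,

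$$-\langle g(\tau),v\rangle\ge\langle g(\alpha)-g(\tau),v\rangle\ge|g_j(\alpha)-g_j(\tau)|\ge d-\omega(\tau).$$

If $d>\omega(\ell)$, then $\alpha>\ell$, and integration shows that the step decreases $f$ by at least $\ell(d-\omega(\ell))$. In every case, $d$ is at most $\omega(\ell)$ plus the decrease divided by $\ell$. Sum over the steps. □

To remove the dependence on the length of the phase we use separability. For a subspace $S\subseteq\mathbb R^n$, put

$$|b|_S=\max\{\langle b,w\rangle:w\in S,\ \|w\|_\infty\le1\}.$$

Distances in the next two statements are taken in the maximum norm.

**Lemma 1** *There is $\chi\ge1$, depending only on $G$, such that the following hold whenever $S$ is spanned by a set $W$ of cycle vectors.*

*(a) If $\theta\ge0$ and $|\langle b,v\rangle|\le\theta$ for all $v\in W$, then $|b|_S\le\chi\theta$.*

*(b) If $a_jb_j\ge0$ and $|b_j|\le\omega(|a_j|)$ for all $j$, then*

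$$\|b\|_\infty\le\max\{\chi|b|_S,\ \omega(\chi\operatorname{dist}(a,S))\}.$$

**Proof.** There are finitely many sets $W$, so (a) follows from the equivalence of norms on $S$.

For (b), let $Q$ be a closed orthant containing $a$ and $b$. Hoffman's bound [7] says that the distance to a nonempty intersection of two given polyhedra is at most a constant times the sum of the distances to them. So there is $y\in Q\cap S$ with $\|a-y\|_\infty\le\chi\operatorname{dist}(a,S)$.

If $y_j=0$, then $|b_j|\le\omega(\chi\operatorname{dist}(a,S))$. Otherwise $Q\cap S$ contains a vector $w$ with $|w_j|=1$, which we can fix in advance for each triple $(Q,S,j)$. All terms of $\langle b,w\rangle$ are nonnegative, so $|b_j|\le\langle b,w\rangle\le\|w\|_\infty|b|_S$. There are finitely many triples, so one $\chi$ serves for all. □

The next result is a nonlinear counterpart, for marginal costs, of estimates that bound the displacement of a product of orthogonal projections by its loss of energy [10].

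**Proposition 4** *There is a constant $C_G$, depending only on $G$, such that (6) holds with $C=C_G$ for phases of any length.*

**Proof.** Join the successive iterates of the phase by segments. This gives continuous curves $\xi(\tau)$ and $g(\tau)$, where $\tau$ is the cumulative amount pushed. Suppose that $\delta=\delta_i>0$. For $h=0,\dots,n+1$, define

$$\theta_h=\delta(8m\chi^2)^{-h},\qquad W_h(\tau)=\{\text{cycle vectors }v:|\langle g(\tau),v\rangle|\le\theta_h\},$$

and let $d_h=\min_\tau\dim\operatorname{span}W_h(\tau)$. The integers $d_h$ are nonincreasing and lie in $[0,n]$. Hence $d_h=d_{h+1}$ for some $h\le n$.

Choose $\tau_0$ attaining $d_h$, and put $S=\operatorname{span}W_h(\tau_0)$ and $\rho=\theta_h/(2m)$. The curve $g$ has diameter at least $\delta\ge2\rho$. So there is $\tau_1$, before or after $\tau_0$, such that $\|g(\tau)-g(\tau_0)\|_\infty\le\rho$ between $\tau_0$ and $\tau_1$, with equality at $\tau_1$. On this interval, every cycle cost stays within $m\rho=\theta_h/2$ of its value at $\tau_0$. This has two consequences.

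First, a cycle vector outside $S$ has cost of absolute value at least $\theta_h/2$ throughout the interval. By (S1), pushing along it decreases $f$ at least at this rate. The total amount pushed along such vectors is at most $2D_i/\theta_h$, so

$$\operatorname{dist}(\xi(\tau_1)-\xi(\tau_0),S)\le2D_i/\theta_h .$$

Second, for $\tau\in\{\tau_0,\tau_1\}$ we have $W_{h+1}(\tau)\subseteq W_h(\tau_0)$. The span of $W_{h+1}(\tau)$ has dimension at least $d_{h+1}=\dim S$, so it equals $S$. Lemma 1(a), applied at both times, gives

$$\chi|g(\tau_1)-g(\tau_0)|_S\le2\chi^2\theta_{h+1}=\rho/2 .$$

Now apply Lemma 1(b) to $a=\xi(\tau_1)-\xi(\tau_0)$ and $b=g(\tau_1)-g(\tau_0)$. Since $\|b\|_\infty=\rho$, we obtain $\rho\le\omega(2\chi D_i/\theta_h)$. With $A=2m\chi(8m\chi^2)^n$, this and the concavity of $\omega$ yield

$$\delta\le A\,\omega(AD_i/\delta)\le A^2\omega(D_i/\delta).$$

Thus either $\delta\le D_i/\ell$ or $\delta\le A^2\omega(\ell)$. Take $C_G=A^2$. □

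We can now prove the main theorem.

**Theorem 1** *Under the assumptions of section 2, let CCM choose each commodity infinitely often, in any order. Put $H=14m^2$. After $p\ge1$ phases,*

$$\Delta_p\le\frac{3H^2U\Lambda_0}{p^2}+CHU\,\omega\!\left(\frac{HU}{p}\right).\tag{7}$$

*Here $C=C_G$ is independent of the order, the costs and the number of commodities. For cyclic order one may take $C=K(n+1)$ instead. Moreover, $\Lambda_p\to0$ and every limit point of $\{x^t\}$ is optimal.*

**Proof.** For $0<\ell\le U$, define

$$Q_i(\ell)=\Delta_i+\frac{\ell}{3m}\Lambda_i .$$

Proposition 2 and (6) give

$$Q_{i+1}(\ell)\le Q_i(\ell)-\frac{\ell}{3m^2}\Lambda_i+C\ell\,\omega(\ell).$$

By Proposition 1, $Q_i(\ell)\le\frac73U\Lambda_i$. Therefore

$$Q_{i+1}(\ell)\le\Big(1-\frac{2\ell}{HU}\Big)Q_i(\ell)+C\ell\,\omega(\ell).$$

Put $\ell_i=HU/(i+H)$, $q_i=Q_i(\ell_i)$ and $a_i=(i+H-1)(i+H-2)$. Since $q_{i+1}\le Q_{i+1}(\ell_i)$, multiplication by $a_{i+1}$ gives

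$$a_{i+1}q_{i+1}\le a_iq_i+CHU\,(i+H)\,\omega(\ell_i).$$

By concavity, $s\mapsto s\,\omega(HU/s)$ is nondecreasing. So $(i+H)\omega(\ell_i)\le(p+H-1)\omega(HU/p)$ for $i<p$. Sum over $i<p$ and divide by $a_p\ge p(p+H-1)$. As $\Delta_p\le q_p$ and $a_0q_0\le3H^2U\Lambda_0$, this proves (7).

The objective is nonincreasing, so $\Delta(x^t)\to0$ and all limit points are optimal. Finally, $D_i\to0$ and (6) imply $\delta_i\to0$. Proposition 2 then gives $\Lambda_p\to0$. □

**Remark 1** For cyclic order and $\omega(a)=La$, the error is at most $\varepsilon$ once

$$p\ge\max\Big\{H\sqrt{6U\Lambda_0/\varepsilon},\ \ 2K(n+1)H^2LU^2/\varepsilon\Big\}.$$

Our upper bounds count steps, each consisting of one minimum mean cycle computation and one step length computation. As in [14], these computations are taken to be exact.

## 5 Problems with Two Origins

In this section we assume that, for some $0<\mu\le L$,

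$$\mu(a-b)\le f_j'(a)-f_j'(b)\le L(a-b)\qquad(0\le b\le a\le u_j).\tag{8}$$

The delay function (1) satisfies this condition. We call $\kappa=L/\mu$ the *condition number*. We also assume that the commodities form at most two groups, each having a common origin or a common destination. This covers every instance with $K\le2$.

We follow the error bound approach of Luo and Tseng [13]. The point is that here the constant is polynomial.

**Proposition 5** *Under these assumptions, $\Delta(x)\le\beta\Lambda(x)^2$ on $\mathcal X_0$, where $\beta=2n(2m+1)^4/\mu$.*

**Proof.** Let $\xi^*$ be the optimal total flow and let $e=\|\xi-\xi^*\|_1$. We construct an optimal solution close to $x$.

Let $Y$ and $Z$ be the total flows of the two groups. Consider the pairs $(Y^*,Z^*)$ of nonnegative flows with the same node balances as $(Y,Z)$ and with sum $\xi^*$. Choose one minimizing $\|Y-Y^*\|_1$.

Each cycle vector $v$ in a conformal decomposition of $Y-Y^*$ has a forward arc $j$ with $Z_j^*=0$. Otherwise $(Y^*+\tau v,Z^*-\tau v)$ would be a better pair for small $\tau>0$. On such an arc, $0<Y_j-Y_j^*\le\xi_j-\xi_j^*$. The cycles therefore have total weight at most $e$, and

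$$\|Y-Y^*\|_1\le me,\qquad\|Z-Z^*\|_1\le(m+1)e .$$

If there is only one group, simply take $Y^*=\xi^*$.

Put $d=\|Y-Y^*\|_1$, and decompose the flows of the first group into directed paths and cycles. By discarding total weight at most $d$, we can make their sum at most $Y^*$ on every arc. This changes them by at most $md$ in $\ell_1$ norm.

The unused part of $Y^*$ is a nonnegative flow of norm at most $(m+1)d$, and its node balances are those of the missing demands. Since the group has a common origin or destination, a path decomposition distributes this flow among its commodities. Any cycles can be assigned arbitrarily.

Treating the second group in the same way gives an optimal $x^*$ with $\|x-x^*\|_1\le(2m+1)^2e$. By Proposition 1, $\Delta(x)\le(2m+1)^2e\,\Lambda(x)$. By (8), $\Delta(x)\ge\mu e^2/(2n)$. Eliminating $e$ proves the result. □

**Theorem 2** *Assume (8), cyclic order, and at most two groups of commodities, each with a common origin or destination. Then*

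$$\Delta_p\le(\Delta_0+\Lambda_0^2/L)\exp(-p/H'),\qquad H'=O(Km^8n^2\kappa).$$

*In particular, error $\varepsilon$ is reached in $O\big(K^2m^8n^3\kappa\log(2+(\Delta_0+\Lambda_0^2/L)/\varepsilon)\big)$ steps.*

**Proof.** Put $C=K(n+1)$ and $B=36m^3CL$. Minimizing (6) over $\ell$ gives $\delta_i^2\le4CLD_i$. Proposition 2 and the convexity of the square give

$$\Lambda_{i+1}^2\le(1-1/m)\Lambda_i^2+9m^3\delta_i^2\le(1-1/m)\Lambda_i^2+BD_i .$$

Thus $\Lambda_i^2+B\Delta_i$ decreases by at least $\Lambda_i^2/m$ in phase $i$. By Proposition 5, this quantity is at most $(1+B\beta)\Lambda_i^2$. It therefore contracts by the factor $1-1/H'$, where $H'=m(1+B\beta)$. Divide by $B\ge L$. □

## 6 Worst-Case Instances

Call a sequence of feasible flows a *one-commodity descent sequence* if each step changes at most one commodity and

$$\langle g^{t+1},\xi^{t+1}-\xi^t\rangle\le0.\tag{9}$$

CCM produces such a sequence in any order, with or without line search. So does exact minimization over one commodity at a time. Our lower bounds hold for all these sequences. By Proposition 1, they also apply to the stopping test $\Lambda(x^t)\le\varepsilon/(2U)$.

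### 6.1 Two Commodities

Take five nodes $s_1,s_2,a,b,o$ and six arcs: $(s_k,a)$ and $(s_k,b)$ for $k=1,2$, and the *shared* arcs $(a,o)$ and $(b,o)$. Each commodity sends one unit to $o$.

Let commodity 1 send $\frac12+y_1$ through $a$, and let commodity 2 send $\frac12+y_2$ through $b$. The shared arcs then carry $1\pm z$, where $z=y_1-y_2$. We start from $y_1=y_2=\frac12$.

**Proposition 6** *(a) For every modulus $\omega$ and integer $T\ge1$, there are costs on this network with modulus $\omega$, $U\le8$ and $\Lambda_0\le\omega(1)$ such that every one-commodity descent sequence has $\Delta(x^T)\ge\omega(1/(2T))$.*

*(b) Take the costs (1), with capacity $2$ on the shared arcs and integer capacity $B\ge2$ elsewhere. Every one-commodity descent sequence needs at least $B^2/6$ steps to divide the initial error by $4$.*

**Proof.** (a) Put $\ell=1/(2T)$ and $\theta=\omega(\ell)$. Give all arcs capacity $3$, which is never reached. On the shared arcs take

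$$f_j'(\xi_j)=\tfrac12\operatorname{sign}(\xi_j-1)\,\omega(|\xi_j-1|).$$

Give $(s_1,a)$ and $(s_2,b)$ constant marginal cost $\theta$, and give the other two arcs cost zero. These costs have modulus $\omega$, and $\Lambda_0=\theta/4$. The error is

$$\Delta=\int_0^{|z|}\omega(s)\,ds+\theta(y_1+y_2+1).$$

A step from $|z|\le\ell$ to $|z|>\ell$ would end with a positive directional derivative, because $\omega(|z|)>\theta$. This contradicts (9). Hence $|z|\le\ell$ always, and each step changes $y_1+y_2$ by at most $2\ell$. After $T$ steps, $y_1+y_2\ge0$ and $\Delta\ge\theta$.

(b) With $B'=B-\frac12$, direct calculation gives

$$\Delta=\frac{4z^2}{1-z^2}+\sum_{k=1}^2\frac{2By_k^2}{B'(B'^2-y_k^2)},\qquad\Delta_0=\frac1{B'(B-1)}\le\frac8{3B^2}.$$

If $y_1+y_2\ge\frac23$, then $\Delta\ge4B/(9B'^3)>\Delta_0/4$. The step lengths $\alpha_t$ must therefore sum to at least $\frac13$.

The first term of $\Delta$ has second derivative at least $8$ in $z$. By (9), step $t$ decreases $f$ by at least $4\alpha_t^2$. If $T$ steps suffice, the Cauchy–Schwarz inequality gives $\frac19\le T\Delta_0/4$, so $T\ge B^2/6$. □

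Part (a) shows that the order of (7) is optimal for every modulus, even for cyclic order. As usual for a worst-case bound, the instance depends on the horizon $T$.

In part (b), the instance and the target error have $O(\log B)$ bits, so CCM is not polynomial. Also $\kappa=O(B^2)$, since the shared flows are at most $8/5$ on $\mathcal X_0$. The factor $\kappa$ in Theorem 2 is therefore necessary.

### 6.2 Three Commodities

With three commodities, the graph alone can make the method slow. Equality constraints on multicommodity flows are known to encode general linear systems [8]. Here all arcs must have the same cost and be open to all commodities, so we use a geometric construction. Its description by a height function is an instance of Maxwell's lifting of planar stresses. Expression (10) below also occurs in the hives of Knutson and Tao [12].

Consider the triangular lattice $\mathbb Z^3/\mathbb Z(1,1,1)$. A *link of type $k$* goes from a point $P$ to $P+e_k$. Every triangle is a directed cycle with one link of each type. The *apexes* of a link are the third vertices of its two triangles.

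Define $P_i$ for $i\in\mathbb Z$ by $P_0=0$, with $P_{i+1}-P_i=e_1$ for even $i$ and $P_{i+1}-P_i=e_2$ for odd $i$. Any three consecutive points form a triangle. Let $N=4h+1$ with $h\ge3$. The triangles having a vertex among $P_1,\dots,P_N$ form a convex polygon $\Pi$, whose interior lattice points are exactly $P_1,\dots,P_N$.

For $1\le i\le N$, let $j_i$ be the link joining

- $P_{i-2}$ and $P_{i-1}$, if $i=1$ or $i\equiv2\pmod4$;
- $P_{i-2}$ and $P_i$, otherwise.

Let $R$ consist of the links of $\Pi$ other than $j_1,\dots,j_N$. Let $R_k$ consist of the links of $R$ whose type is not $k$. A *triple* is a family $y=(y_1,y_2,y_3)$ in which $y_k$ is a circulation supported on $R_k$. Define

$$\sigma=\min\{\|y_1+y_2+y_3\|_\infty:\ y\text{ is a triple},\ \max_k\|y_k\|_\infty=1\}.$$

**Lemma 2** $\ 0<\sigma\le6/(2^h-2)$.

**Proof.** Let $\varphi$ be a function on lattice points that vanishes outside $\{P_1,\dots,P_N\}$. On each triangle, let $\psi_k$ be the increment of $\varphi$ along its link of type $k$. On each link, let $y_k$ be the value of $\psi_k$ on its left minus the value on its right.

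Then $y_k$ is a circulation on the links of $\Pi$, and it vanishes on links of type $k$. Since $\sum_k\psi_k=0$, we have $\sum_ky_k=0$. On a link $PQ$ of type other than $k$, with apexes $A$ and $A'$,

$$y_k=\pm\big(\varphi(A)+\varphi(A')-\varphi(P)-\varphi(Q)\big).\tag{10}$$

Every triple with zero sum arises in this way. Indeed, by planarity, $y_k$ is the left-minus-right difference of a function $\psi_k$ on triangles that vanishes outside $\Pi$. The two triangles at a link of type $k$ have the same value of $\psi_k$; assign this value to the link. The function $\sum_k\psi_k$ is constant, hence zero. The assigned values thus sum to zero around every triangle, so they are the increments of a function $\varphi$. This function is constant outside the interior of $\Pi$, and we normalize it to be zero there.

Write $\varphi_i=\varphi(P_i)$. The link joining $P_{i-2}$ and $P_{i-1}$ has apexes $P_{i-3}$ and $P_i$. The link joining $P_{i-2}$ and $P_i$ has as apexes $P_{i-1}$ and a point outside the sequence $(P_i)$. By (10), the circulations vanish on $j_i$ exactly when

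$$\varphi_i=\begin{cases}\varphi_{i-1}+\varphi_{i-2}-\varphi_{i-3}&\text{if }i=1\text{ or }i\equiv2\pmod 4,\\ \varphi_{i-1}-\varphi_{i-2}&\text{otherwise.}\end{cases}\tag{11}$$

Since $\varphi_i=0$ for $i\le0$, these equations force $\varphi=0$. Hence $\sigma>0$.

For the upper bound, take $(\varphi_1,\dots,\varphi_4)=(1,2,1,-1)$ and $\varphi_{i+4}=-2\varphi_i$ up to index $N$. Equation (11) holds for $3\le i\le N$ and fails by $1$ for $i=1,2$. On the link joining $P_{N+1}$ and $P_{N+2}$, expression (10) has absolute value $|\varphi_N|=2^h$.

Apply (2) to each $y_k$ with $F=\{j_1,j_2\}$. Each circulation changes by at most $2$. The result is a triple with an entry of absolute value at least $2^h-2$, whose sum has norm at most $6$. □

**Theorem 3** *There are arbitrarily small $\varepsilon>0$ and instances of (P) with three commodities, integer demands and $n=O(\log^2(1/\varepsilon))$ arcs, all with cost $\xi_j/(2-\xi_j)$, having the following property. From a suitable $x^0$, every one-commodity descent sequence needs at least*

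$$\frac{1}{12800\,n^2\,\varepsilon}$$

*steps to reach error $\varepsilon$. Both $x^0$ and $\varepsilon$ are rational, of size polynomial in $n$, and (8) holds with $\kappa\le64$.*

**Proof.** *The network.* For a lattice point $P=(a_1,a_2,a_3)$, put $d_k(P)=a_1+a_2+a_3-3a_k$. This potential changes by $-2$ along links of type $k$ and by $+1$ along the others. Choose an integer $\Theta=O(N)$ larger than all the values $|d_k|$ on $\Pi$.

Introduce new nodes $s_k,t_k$ for $k=1,2,3$. For each $k$ and each link $P\to Q$ of $R_k$, create a route consisting of

- a new *access path* of $\Theta+d_k(P)$ arcs from $s_k$ to $P$;
- one arc from $P$ to $Q$;
- a new access path of $\Theta-d_k(Q)$ arcs from $Q$ to $t_k$.

Each link of $R$ is thus represented by two parallel arcs, and $n=O(N^2)$. Put $r_k=|R_k|$. Let $x^*$ send one unit along each route, so that every arc carries one unit.

*The error.* Let $x$ be feasible, and put $w_j=\xi_j-1$. Flow conservation prevents a commodity from using the access paths of another. Let $z_k$ be the sum of the flows of commodity $k$ on arcs of type $k$, and let $z=\sum_kz_k$.

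Extend $d_k$ so that it increases by one along each access arc of commodity $k$, with $d_k(s_k)=-\Theta$ and $d_k(t_k)=\Theta$. Summing its increments against $x_k$ gives $\|x_k\|_1=2\Theta r_k+3z_k$. Comparison with $x^*$ yields $\sum_jw_j=3z$. Since $-1\le w_j<1$,

$$f(x)-f(x^*)=6z+\sum_j\frac{2w_j^2}{1-w_j}\ \ge\ 6z+\|w\|_2^2.\tag{12}$$

In particular, $x^*$ is optimal.

*The initial flow.* Let $y^\circ$ attain $\sigma$. We may take $y^\circ$ and $\sigma$ rational of polynomial size, because fixing one entry to be $\pm1$ gives a linear program with coefficients $0,\pm1$.

Let $x^0$ agree with $x^*$ on the access paths. On each link of $R_k$, let commodity $k$ send $1+y_k^\circ$, divided equally between the two parallel arcs. Then $z=0$ and $|w_j|\le\sigma/2\le\frac12$. So $x^0$ is feasible, and (12) gives $\Delta_0\le n\sigma^2$.

For large $h$ we have $n\sigma^2\le1$. Then (12) implies $\xi_j\le\frac32$ on $\mathcal X_0$. On $[0,\frac32]$ we have $\frac12\le f_j''\le32$, so $\kappa\le64$.

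*The distance to be covered.* Put $\varepsilon=\sigma^2/(400n)$. By Lemma 2, $n=O(\log^2(1/\varepsilon))$. Suppose that $\Delta(x)\le\varepsilon$. By (12),

$$\eta:=\|w\|_1+z\le\sqrt{n\varepsilon}+\varepsilon/6\le\sigma/10 .$$

Merge the two arcs of each link, and let $y_k$ be the resulting image of the circulation $x_k-x_k^*$. It equals $w$ on the access paths of commodity $k$, and its entries on links of type $k$ are nonnegative with sum $z_k$. Its entries outside $R_k$ therefore have absolute sum at most $\eta$.

By (2), there is a triple $y'$ with $\|y_k-y_k'\|_\infty\le\eta$ for each $k$. Since $\|\sum_ky_k\|_\infty\le\eta$, we have $\|\sum_ky_k'\|_\infty\le4\eta$. The definition of $\sigma$ now gives

$$\|y_k\|_\infty\le\eta+4\eta/\sigma\le\tfrac12 .$$

Some entry of $y^\circ$ has absolute value $1$. So the flow of some commodity on some link differs by at least $\frac12$ between $x^0$ and $x$.

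*The number of steps.* Since only one commodity moves in a step, step $t$ changes that flow by at most $\sqrt2\,\|\xi^{t+1}-\xi^t\|_2$. By (9) and $f_j''\ge\frac12$, the step decreases $f$ by at least $\frac14\|\xi^{t+1}-\xi^t\|_2^2$. If $\Delta(x^T)\le\varepsilon$, the Cauchy–Schwarz inequality gives

$$\frac14\le2T\sum_{t<T}\|\xi^{t+1}-\xi^t\|_2^2\le8T\Delta_0\le8Tn\sigma^2=3200\,Tn^2\varepsilon .\qquad\square$$

## 7 Conclusion

For convex, continuously differentiable costs with a compact initial level set, CCM has worst-case error of order $\omega(1/s)$ after $s$ sweeps, whatever the order of the commodities within the sweeps. It is not polynomial in the input size and $\log(1/\varepsilon)$. Under (8) and cyclic order, the condition number is the only obstacle when there are at most two origins. With three origins, $2^{\Omega(\sqrt n)}$ steps may be needed even when all arcs are identical. We have not optimized the polynomial factors, and our constant $C_G$ for unrestricted orders is at least exponential in $n$. Its best value remains to be determined.
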